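# A Short Convergence Proof for the Input Driven Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns the Input Driven Consensus Algorithm (IDCA) of Fagnani, Fosson and Ravazzi, by which a network of sensors estimates a common scalar parameter while each sensor decides whether it is faulty. Their convergence theorem states that, almost surely, the decisions stabilize in finite time and the estimates tend to a local maximum of the likelihood. It assumes step sizes that decrease to zero with infinite sum, and a symmetric, stochastic, primitive weight matrix with non-negative eigenvalues. We give a short, self-contained proof, in which one energy inequality replaces the geometric analysis of a switching system. The proof does not use the sign of the eigenvalues, so that hypothesis can be dropped, as the same authors conjectured.

## I. INTRODUCTION

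A network whose sensors may fail has two coupled tasks. It must estimate the measured quantity, and it must find out which measurements deserve trust. IDCA [1] performs both by local communication. Each node runs two averaging recursions, takes their ratio as its estimate, and declares itself faulty when its own measurement is too far from this estimate.

The decisions feed back into the recursions, so the dynamics is discontinuous. It is easy to see that the nodes approach agreement. The difficulty is to exclude that they agree on a value lying at a decision threshold, with some node changing its decision forever. Our aim is to exclude this without studying the dynamics near the thresholds.

### A. Relation to prior literature

*1) Switching systems:* The proof of [1, Theorem 2] divides a tube around the consensus line into interior and boundary regions, orders them, and follows the trajectory from one to the next. It passes through ten intermediate statements, three of which are given there without proof. One of these, Proposition 12, excludes endless switching and relies on the sign of the eigenvalues. The journal version [2, Theorem 4.1] assumes positive eigenvalues and step sizes with $\gamma_t\to0$, $\gamma_t\ge 1/t$ and $\gamma_t/\gamma_{t+1}\to1$. In [2, Section 5] the eigenvalue hypothesis is conjectured to be unnecessary.

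*2) Decentralized gradient methods:* Yuan, Ling and Yin [3] analyze decentralized gradient descent through the sum of the local costs plus a disagreement penalty divided by the step size. Zeng and Yin [4] use this function for nonconvex costs with Lipschitz gradients and polynomially decreasing steps. Our energy has the same form. Their theorems do not apply directly, since IDCA iterates a ratio and its inputs are discontinuous.

*3) Energies for hard decisions:* Energy arguments are classical for symmetric threshold networks [5]. Kar and Swenson [6] combine hard assignments with a fixed disagreement penalty in distributed $K$-means, and prove convergence to fixed points of the penalized problem.

### B. Our contribution and outline of the paper

We observe that, up to negligible errors, the IDCA estimates perform decentralized gradient ascent on the log-likelihood. A change of decision can only raise the likelihood, so the energy inequality for gradient ascent holds whether or not a node switches. This inequality brings the estimates close to one of finitely many weighted means of the data, and almost surely they are trapped there.

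The consensus estimate, the idea of an invariant neighborhood of a weighted mean, and the final check of local maximality are adapted from [1]. All are proved below. The only result we quote is the Perron–Frobenius theorem.

Section II recalls the model. Section III describes the algorithm and states the theorem. Section IV has some closing comments, and the Appendix contains the complete proof.

## II. PROBLEM STATEMENT

### A. The model

Each node $i\in\{1,\dots,N\}$ observes

$$y_i=\theta^\star+T_i^\star n_i. \tag{1}$$

Here $\theta^\star\in\mathbb R$ is unknown and the $n_i$ are standard Gaussian. The type $T_i^\star$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise, where $0<\alpha<\beta$. All these random variables are independent. We use only the fact that $y=(y_1,\dots,y_N)$ has a density.

### B. ML-estimator

Up to an additive constant, the log-likelihood of $\theta\in\mathbb R$ and $T\in\{\alpha,\beta\}^N$ is

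$$L(\theta,T)=\sum_i L_i(\theta,T_i),\qquad L_i(\theta,\tau)=-\frac{(y_i-\theta)^2}{2\tau^2}-\eta\tau, \tag{2}$$

where $\eta=\frac1{\beta-\alpha}\ln\frac{(1-p)\beta}{p\alpha}$. For fixed $T$, it is maximized by the weighted mean

$$\hat\theta(T)=\frac{\sum_i y_iT_i^{-2}}{\sum_i T_i^{-2}}. \tag{3}$$

Let $\delta=\sqrt{2\eta(\beta-\alpha)/(\alpha^{-2}-\beta^{-2})}$. As is implicit in [1], we assume $(1-p)\beta>p\alpha$, so that this threshold is a positive number. Since

$$L_i(\theta,\alpha)-L_i(\theta,\beta)=\tfrac12(\alpha^{-2}-\beta^{-2})\big(\delta^2-(y_i-\theta)^2\big),$$

the function $L_i(\theta,\cdot)$ is maximized over $\{\alpha,\beta\}$ by

$$\hat T_i(\theta)=\begin{cases}\alpha&\text{if }|y_i-\theta|<\delta,\\ \beta&\text{otherwise.}\end{cases} \tag{4}$$

## III. INPUT DRIVEN CONSENSUS ALGORITHM

### A. Description of the algorithm

The algorithm uses a stochastic matrix $P$, whose positive entries correspond to the communication links, and step sizes $\gamma_t$. It starts from $\mu^{(0)}=\nu^{(0)}=0$ and $T^{(0)}=\alpha\mathbf 1$, where $\mathbf 1$ is the all-ones vector. For $t\ge0$, node $i$ computes

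$$\mu_i^{(t+1)}=(1-\gamma_t)\sum_jP_{ij}\mu_j^{(t)}+\gamma_t\,y_i\big[T_i^{(t)}\big]^{-2}, \tag{5a}$$

$$\nu_i^{(t+1)}=(1-\gamma_t)\sum_jP_{ij}\nu_j^{(t)}+\gamma_t\big[T_i^{(t)}\big]^{-2}, \tag{5b}$$

$$\theta_i^{(t+1)}=\mu_i^{(t+1)}/\nu_i^{(t+1)},\qquad T_i^{(t+1)}=\hat T_i\big(\theta_i^{(t+1)}\big). \tag{6}$$

### B. Convergence

**Theorem 1:** Let $P$ be symmetric, stochastic and primitive. Let $\gamma_t\in(0,1]$ satisfy $\gamma_t\to0$, $\sum_t\gamma_t=\infty$ and

$$\sum_{t=1}^n|\gamma_t-\gamma_{t-1}|=o\Big(\sum_{t=1}^n\gamma_t\Big)\qquad(n\to\infty). \tag{7}$$

Then the following hold for every $y$ outside a finite union of affine hyperplanes, and hence almost surely.

1. There are $t_0\in\mathbb N$ and $T^{(\infty)}\in\{\alpha,\beta\}^N$, depending on $y$, such that $T^{(t)}=T^{(\infty)}$ for all $t\ge t_0$, and
$$\lim_{t\to\infty}\theta_i^{(t)}=\theta^{(\infty)}:=\hat\theta\big(T^{(\infty)}\big)\quad\text{for all }i.$$
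2. We have $T^{(\infty)}=\hat T(\theta^{(\infty)})$, and $(\theta^{(\infty)},T^{(\infty)})$ is a local maximum of $L$. Precisely, $L(\theta,T)\le L(\theta^{(\infty)},T^{(\infty)})$ for all $T\in\{\alpha,\beta\}^N$ and all $\theta$ near $\theta^{(\infty)}$.

If $\gamma_t\searrow0$ and $\sum_t\gamma_t=\infty$, then (7) is automatic, because its left side is at most $\gamma_0$. Thus Theorem 1 contains [1, Theorem 2]. Condition (7) also holds for the step sizes of [2], which satisfy $|\gamma_t-\gamma_{t-1}|=o(\gamma_t)$. In both settings, the hypothesis on the sign of the eigenvalues is therefore unnecessary.

## IV. CONCLUDING REMARKS

We have derived the convergence of IDCA from the fact that its classification step maximizes the local likelihood. The argument needs no ordering of regions and no separate treatment of their boundaries. It does use the symmetry of $P$, which makes $(I-P)x$ the gradient of a quadratic form. We do not address non-symmetric or time-varying weights.

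## APPENDIX: PROOF OF THEOREM 1

The proof has three parts.

1. The local estimates approach a common value $m_t$.
2. An energy inequality shows that $m_t-\hat\theta(T^{(t)})\to0$ along a subsequence.
3. For almost every $y$, one sufficiently late and close approach freezes the decisions.

The first two parts hold for every $y$. For $x\in\mathbb R^N$, write $\bar x=\frac1N\mathbf 1^{\mathsf T}x$ and $\Omega x=x-\bar x\mathbf 1$. Norms are Euclidean, and the constants in $O(\cdot)$ do not depend on time.

### 1) Towards consensus

By the Perron–Frobenius theorem [7, Ch. 8], a primitive stochastic matrix has $1$ as a simple eigenvalue, and its other eigenvalues have modulus less than $1$. Since $P$ is also symmetric, it preserves averages, commutes with $\Omega$, and satisfies $\|P\Omega x\|\le\rho\|\Omega x\|$ for some $\rho\in(0,1)$. In particular,

$$\tfrac12x^{\mathsf T}(I+P)x=N\bar x^2+\tfrac12(\Omega x)^{\mathsf T}(I+P)\Omega x\ \ge\ N\bar x^2. \tag{8}$$

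The step size may drop abruptly, so we measure disagreement by a smoothed step size $\varepsilon_t$. Put $\varepsilon_{-1}=\gamma_0$ and, for $t\ge0$,

$$\varepsilon_t=\rho\varepsilon_{t-1}+(1-\rho)\gamma_t,\qquad e_t=\varepsilon_t^2+|\varepsilon_t-\varepsilon_{t-1}|. \tag{9}$$

Then $0<\varepsilon_t\le1$, and $\varepsilon_t\to0$ because $\limsup\varepsilon_t\le\rho\limsup\varepsilon_t$. By (9), each of $\gamma_t$, $\varepsilon_{t-1}$ and $e_t$ is $O(\varepsilon_t)$, and

$$\gamma_t-\varepsilon_t=\frac{\rho}{1-\rho}(\varepsilon_t-\varepsilon_{t-1})=O(e_t). \tag{10}$$

The first lemma says that errors of order $e_t$ are negligible.

**Lemma 2:** $\sum_t\varepsilon_t=\infty$ and $\sum_{t=1}^ne_t=o\big(\sum_{t=1}^n\varepsilon_t\big)$.

*Proof:* Summing the identity in (10) gives $\sum_{t=1}^n\varepsilon_t=\sum_{t=1}^n\gamma_t+O(1)\to\infty$. Next, sum the inequality

$$|\varepsilon_t-\varepsilon_{t-1}|\le\rho|\varepsilon_{t-1}-\varepsilon_{t-2}|+(1-\rho)|\gamma_t-\gamma_{t-1}|.$$

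As $\varepsilon_0=\varepsilon_{-1}$, we get $\sum_{t=1}^n|\varepsilon_t-\varepsilon_{t-1}|\le\sum_{t=1}^n|\gamma_t-\gamma_{t-1}|$. The claim follows from (7) and $\varepsilon_t^2=o(\varepsilon_t)$. ∎

For $t\ge1$, let $m_t=\bar\mu^{(t)}/\bar\nu^{(t)}$.

**Lemma 3:** For $t\ge1$ we have $\gamma_0\beta^{-2}\le\nu_i^{(t)}\le\alpha^{-2}$, $\theta_i^{(t)}=O(1)$, and

$$\nu_i^{(t)}=\bar\nu^{(t)}+O(\varepsilon_{t-1}),\qquad\theta_i^{(t)}=m_t+O(\varepsilon_{t-1}). \tag{11}$$

*Proof:* The updates (5) are convex combinations and $\nu_i^{(1)}=\gamma_0\alpha^{-2}$. This gives the bounds on $\nu^{(t)}$ and the boundedness of $\mu^{(t)}$, hence of $\theta^{(t)}$. For $x=\mu$ or $x=\nu$, the inputs are bounded, so for some constant $C$

$$\|\Omega x^{(t+1)}\|\le\rho\|\Omega x^{(t)}\|+C(1-\rho)\gamma_t.$$

By induction, $\|\Omega x^{(t)}\|\le C\varepsilon_{t-1}$. Since the denominators are bounded away from zero, (11) follows. ∎

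### 2) The energy inequality

**Proposition 4:** $\displaystyle\liminf_{t\to\infty}\big|m_t-\hat\theta(T^{(t)})\big|=0$.

*Proof:* For $t\ge1$, define the increment, the gradient of the local likelihoods, and the effective step size by

$$\Delta^{(t)}=\theta^{(t+1)}-\theta^{(t)},\qquad g_i^{(t)}=\frac{y_i-\theta_i^{(t)}}{[T_i^{(t)}]^{2}},\qquad h_t=\frac{\varepsilon_t}{\bar\nu^{(t)}}.$$

By Lemma 3, $g^{(t)}$ is bounded and $h_t/\varepsilon_t$ lies between two positive constants. Define also

$$\ell_t=\sum_iL_i\big(\theta_i^{(t)},T_i^{(t)}\big),\qquad Q_t=\tfrac12\,\theta^{(t)\mathsf T}(I-P)\theta^{(t)}.$$

Since $(I-P)\mathbf 1=0$, (11) gives $Q_t=O(\varepsilon_{t-1}^2)$. Hence the energy

$$V_t=\ell_t-Q_t/h_{t-1}\qquad(t\ge2)$$

is bounded. We estimate its increment, writing $\Delta$ and $g$ for $\Delta^{(t)}$ and $g^{(t)}$.

*The update is a gradient step.* Subtracting $\theta_i^{(t)}$ times (5b) from (5a) gives

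$$\nu_i^{(t+1)}\Delta_i=\sum_jP_{ij}\,(1-\gamma_t)\nu_j^{(t)}\big(\theta_j^{(t)}-\theta_i^{(t)}\big)+\gamma_tg_i.$$

The differences $\theta_j^{(t)}-\theta_i^{(t)}$ are $O(\varepsilon_t)$, so $\Delta=O(\varepsilon_t)$. By (5b) and (11), both $\nu_i^{(t+1)}$ and $(1-\gamma_t)\nu_j^{(t)}$ equal $\bar\nu^{(t)}+O(\varepsilon_t)$. Replacing them by $\bar\nu^{(t)}$ therefore costs $O(\varepsilon_t^2)$. Replacing $\gamma_tg_i$ by $\varepsilon_tg_i$ costs $O(e_t)$, by (10). After division by $\bar\nu^{(t)}$ we obtain

$$h_tg=\Delta+(I-P)\theta^{(t)}+O(e_t). \tag{12}$$

In particular, $\bar\Delta=h_t\bar g+O(e_t)$. Expanding $Q_{t+1}$ and using (8),

$$\Delta^{\mathsf T}\big(\Delta+(I-P)\theta^{(t)}\big)=Q_{t+1}-Q_t+\tfrac12\Delta^{\mathsf T}(I+P)\Delta\ \ge\ Q_{t+1}-Q_t+N\bar\Delta^2.$$

Thus the scalar product of (12) with the bounded vector $\Delta/h_t$ yields

$$g^{\mathsf T}\Delta\ \ge\ \frac{Q_{t+1}-Q_t}{h_t}+Nh_t\bar g^2-O(e_t). \tag{13}$$

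*Switching can only help.* The decision $T_i^{(t+1)}$ maximizes $L_i(\theta_i^{(t+1)},\cdot)$, and $L_i$ is quadratic in its first argument. Therefore

$$\ell_{t+1}\ \ge\ \sum_iL_i\big(\theta_i^{(t+1)},T_i^{(t)}\big)=\ell_t+g^{\mathsf T}\Delta+O(\varepsilon_t^2). \tag{14}$$

*Summation.* Averaging (5b) gives $\bar\nu^{(t)}-\bar\nu^{(t-1)}=O(\gamma_{t-1})=O(\varepsilon_t)$, so $h_t-h_{t-1}=O(e_t)$. Since $Q_t=O(\varepsilon_{t-1}^2)=O(h_{t-1}h_t)$, it follows that $Q_t/h_t=Q_t/h_{t-1}+O(e_t)$. Together with (13) and (14), this proves the energy inequality

$$V_{t+1}-V_t\ \ge\ Nh_t\big(\bar g^{(t)}\big)^2-O(e_t). \tag{15}$$

As $V_t$ is bounded, summing (15) and applying Lemma 2 gives

$$\sum_{t=2}^n\varepsilon_t\big(\bar g^{(t)}\big)^2=o\Big(\sum_{t=2}^n\varepsilon_t\Big).$$

Hence $\liminf_t|\bar g^{(t)}|=0$. Finally, by (3) and (11),

$$\bar g^{(t)}=\Big(\frac1N\sum_i\big[T_i^{(t)}\big]^{-2}\Big)\big(\hat\theta(T^{(t)})-m_t\big)+O(\varepsilon_t),$$

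and the first factor is at least $\beta^{-2}$. ∎

### 3) Proof of Theorem 1

Each $\hat\theta(T)-y_i$ is a linear function of $y$, and $\delta>0$. So each of the finitely many equations $\hat\theta(T)-y_i=\pm\delta$ defines an affine hyperplane or the empty set. Fix $y$ satisfying none of them. By (4), there is $r>0$ such that, for every $T\in\{\alpha,\beta\}^N$,

$$|\theta-\hat\theta(T)|<2r\ \Longrightarrow\ \hat T(\theta)=\hat T\big(\hat\theta(T)\big). \tag{16}$$

By Lemma 3 and Proposition 4, we can choose $t_0\ge2$ such that

$$\big|m_{t_0}-\hat\theta(T^{(t_0)})\big|<r\qquad\text{and}\qquad|\theta_i^{(t)}-m_t|<r\quad\text{for all }i\text{ and all }t\ge t_0.$$

Put $\omega=T^{(t_0)}$ and $b=\hat\theta(\omega)$. By (6) and (16), we have $T^{(t)}=\hat T(b)$ whenever $t\ge t_0$ and $|m_t-b|<r$. Taking $t=t_0$ shows that $\hat T(b)=\omega$.

Suppose now that $t\ge t_0$ and $|m_t-b|<r$, so that $T^{(t)}=\omega$. Subtract $b$ times (5b) from (5a) and average over $i$. The inputs cancel, because $\sum_i(y_i-b)\omega_i^{-2}=0$, leaving

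$$\bar\nu^{(t+1)}(m_{t+1}-b)=(1-\gamma_t)\,\bar\nu^{(t)}(m_t-b). \tag{17}$$

Since $\bar\nu^{(t+1)}\ge(1-\gamma_t)\bar\nu^{(t)}$, we get $|m_{t+1}-b|\le|m_t-b|<r$. By induction, $T^{(t)}=\omega$ and (17) hold for all $t\ge t_0$. Iterating (17) and using Lemma 3,

$$|\theta_i^{(t)}-b|=O\Big(\varepsilon_t+\prod_{s=t_0}^{t-1}(1-\gamma_s)\Big). \tag{18}$$

The right side tends to zero because $\sum_s\gamma_s=\infty$. This proves statement 1, with $T^{(\infty)}=\omega$ and $\theta^{(\infty)}=b$.

We have already shown that $\omega=\hat T(b)$. For $|\theta-b|<2r$ and any $T$, (4), (16) and (3) give, in turn,

$$L(\theta,T)\le L\big(\theta,\hat T(\theta)\big)=L(\theta,\omega)\le L(b,\omega).$$

This proves statement 2. ∎

**Remark 5 (speed of convergence):** The rate $O(\gamma_t)$ is mentioned in [1] and [2], outside the theorem statements. For the step sizes of [2] it follows from (18). Indeed, $\gamma_s\ge1/s$ makes the product $O(1/t)=O(\gamma_t)$. The ratio $q_t=\varepsilon_t/\gamma_t$ is bounded, since $q_t=\rho(\gamma_{t-1}/\gamma_t)q_{t-1}+1-\rho$ and $\gamma_{t-1}/\gamma_t\to1$.

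Under monotonicity alone this rate can fail. Take $N=2$, $P=\frac12\mathbf 1\mathbf 1^{\mathsf T}$ and $0<|y_1-y_2|<\delta$. The estimates stay between $y_1$ and $y_2$, so both decisions remain $\alpha$, and (5) gives $|\theta_1^{(t)}-\theta_2^{(t)}|\ge\gamma_{t-1}|y_1-y_2|$. This is not $O(\gamma_t)$ if the step size equals $1/k!$ for $k!$ consecutive times, for $k=2,3,\dots$
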